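# On local minima of quadratic low-rank tensor optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic function whose Hessian is close to the identity, and whose minimizer is a matrix of rank at most $k$, has no other local minimum among such matrices. We determine the tensor formats to which this fact extends. By a format we mean a family of closed semialgebraic sets of tensors of fixed order, one for each choice of dimensions, that is preserved by linear maps in every mode. Unless a format is defined by the rank of a single matricization, we show that in all sufficiently large dimensions there are strict non-global local minima for Hessians arbitrarily close to the identity. Hence no restricted isometry condition can exclude them. For the Tucker, tensor train and hierarchical Tucker formats we obtain the classification for all dimensions and ranks, with the local minima lying on the fixed-rank manifold.

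## 1 Introduction

Let $V=(V_1,\dots,V_d)$, $d\ge2$, be finite-dimensional Euclidean spaces. For $S\subseteq[d]=\{1,\dots,d\}$ write $V_S=\bigotimes_{i\in S}V_i$. On the tensor space $V_{[d]}$, equipped with the Frobenius inner product, we study the function

$$f(X)=\tfrac12\langle\mathcal A[X],X\rangle-\langle\mathcal A[X^*],X\rangle, \tag{1.1}$$

where $\mathcal A$ is a symmetric linear operator satisfying

$$\|\mathcal A-\mathsf{Id}\|\le\delta<1 \tag{1.2}$$

in operator norm. Its unique minimizer is $X^*$. If $X^*$ lies in a closed set $\mathcal C$ of low-rank tensors, one may try to find it by local optimization on $\mathcal C$. A local minimum $X\ne X^*$ of $f$ on $\mathcal C$ is called *spurious*.

Let $\delta_*(\mathcal C)$ be the infimum of all $\delta$ for which some $\mathcal A$ with (1.2) and some $X^*\in\mathcal C$ give a spurious local minimum. We set $\delta_*(\mathcal C)=1$ if there is no such $\delta$. Condition (1.2) implies the restricted isometry property (RIP) with constant $\delta$ on every set of tensors. Therefore, if $\delta_*(\mathcal C)=0$, no positive bound on RIP constants excludes spurious local minima on $\mathcal C$.

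### 1.1 Tensor formats

The usual low-rank models are defined in all dimensions and do not depend on bases. We take these two properties as the definition.

**Definition 1.1.** A *format* $\mathcal M$ of order $d$ assigns to each $V$ a nonempty closed semialgebraic set $\mathcal M(V)\subseteq V_{[d]}$ such that

$$(L_1\otimes\dots\otimes L_d)\,\mathcal M(V)\subseteq\mathcal M(V')\quad\text{for all linear maps } L_i\colon V_i\to V_i'.$$

Examples, after taking closures where necessary, are the tensors of bounded canonical (CP), Tucker, tensor train (TT), hierarchical Tucker, slice or partition rank, and tensor networks on any graph. Finite unions, finite intersections and closures of sums of formats are again formats.

For $\emptyset\ne I\subsetneq[d]$ let $\operatorname{rank}_I(X)$ be the rank of $X$ as a matrix in $V_I\otimes V_{I^c}$. We call

$$\mathcal M^I_{\le k}=\{X\colon\operatorname{rank}_I(X)\le k\},\qquad k\in\{0,1,\dots,\infty\},$$

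a *matrix format*. The values $k=0$ and $k=\infty$ give the zero format and the full space.

### 1.2 Contributions and existing results

Uschmajew and Vandereycken [16] observed that the distance to a rank-$k$ matrix has a single critical point on the manifold of rank-$k$ matrices. Guided by this, they excluded spurious local minima under the RIP condition $\delta_{2k}\le0.2807$. The optimal constant is now known from work of Zhang [17] and McRae and Zhang [13]:

$$\delta_*(\mathcal M^I_{\le k}(V))\ge\tfrac12,\quad\text{with equality if } 2\le 2k\le\min(\dim V_I,\dim V_{I^c}). \tag{1.3}$$

Indeed, if $1\le\operatorname{rank}X^*\le k$ and $\delta_{2k}<1/2$, every second-order critical point of $(G,H)\mapsto f(GH^T)$ with $k$ columns is optimal [13, Theorem 2]. For every $\delta>1/2$ there is a spurious local minimum with full-rank factors [13, Example 2].

This settles the constant, and we ask how far the constraint set can be changed. An extension to tensors looks plausible, because the starting observation of [16] extends. For $\mathcal A=\mathsf{Id}$ and an exactly representable target, tree tensor networks have no non-optimal critical points of full rank [8, Theorem 5.2]; see also [7] for the Tucker format. Recovery results under tensor RIP conditions, however, rely on a good initial point or on further assumptions [12, 14, 15]. The landscape results of [1] concern the tubal rank. This is a matrix rank for each slice in a fixed basis, and does not define a format.

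Our main result, Theorem 3.2, is that there is no extension. *If a format is not a matrix format, then $\delta_*(\mathcal M(V))=0$ in all sufficiently large dimensions.* With (1.3), the threshold of a nontrivial format in large dimensions is thus either $1/2$ or $0$. The same dichotomy holds for the Eckart–Young theorem (Corollary 3.3). Either all local best approximations are global, or in large dimensions they are not even optimal up to a constant factor.

The restriction to large dimensions leaves out cases such as tensor trains with binary modes. For formats based on a tree we remove it in Theorem 3.1. There the threshold is zero exactly when at least two rank constraints survive a simple reduction.

Some ingredients have precedents. The flat points of Section 2.2 generalize a familiar effect for rank-one tensors. It makes each term of an orthogonally decomposable tensor a local optimum [2], and it underlies the uninformative local optima of the spiked tensor model [3]. The second half of the proof of Proposition 2.2 uses a gradient step as in [16, Lemma 2.3] and [9]. Appendix A adapts Draisma's induction [6] and the shift theorem of Bik, Draisma, Eggermont and Snowden [4] to real semialgebraic sets. The classification comes from combining these with a reduction that removes direct summands (Lemma 2.5). To our knowledge, both classification theorems are new.

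## 2 Properties of local minima

We call a nonempty closed set $\mathcal C\subseteq V_{[d]}$ *invariant* if it is mapped into itself by all $L_1\otimes\dots\otimes L_d$ with $L_i\colon V_i\to V_i$ linear. Such a set is a cone, and it contains all rank-one tensors unless it is $\{0\}$. We write $D_k=\sum_{l=1}^ke_l\otimes\dots\otimes e_l$.

### 2.1 Local best approximations

A *local best approximation* of $T$ in $\mathcal C$ is a local minimum $X$ of $\|T-\cdot\|$ on $\mathcal C$. Equivalently,

$$\langle T-X,Z\rangle\le\tfrac12\|Z\|^2\quad\text{for all small } Z\text{ with } X+Z\in\mathcal C. \tag{2.1}$$

**Definition 2.1.** A closed set $\mathcal C$ is *fragile* if for every $\eta>0$ there are a tensor $T$, a local best approximation $X$ of $T$ in $\mathcal C$, and $Y\in\mathcal C$ such that

$$\|T-Y\|<\eta\|T-X\|. \tag{2.2}$$

By (2.1), moving $T$ slightly towards $X$ makes $X$ a strict local minimum of the distance, and it preserves (2.2). We may therefore assume strictness. All tensors close enough to $T$ then have a local best approximation close to $X$.

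**Proposition 2.2.** *A closed set $\mathcal C$ is fragile if and only if $\delta_*(\mathcal C)=0$. More precisely, if (2.2) holds with $\eta<1/5$, there is an operator satisfying (1.2) with $\delta=5\eta$ such that, for $X^*=Y$,*

$$f(X+Z)\ge f(X)+\tfrac\eta4\|Z\|^2\quad\text{for all small } Z\text{ with }X+Z\in\mathcal C. \tag{2.3}$$

*Proof.* Put $N=T-X$ and $E=Y-X$, so that $\|E-N\|<\eta\|N\|$ and $E\neq0$. Let $\mathsf P$ be the orthogonal projection onto $N^\perp$. Choose a multiple $\mathsf H$ of a Householder reflection with $\mathsf H[E]=N-E-3\eta\mathsf P[E]$. Since $\mathsf P[E]=\mathsf P[E-N]$,

$$\|\mathsf H\|\le\frac{\eta(1+3\eta)}{1-\eta}\le2\eta.$$

The operator $\mathcal A=\mathsf{Id}+3\eta\mathsf P+\mathsf H$ satisfies $\|\mathcal A-\mathsf{Id}\|\le5\eta$ and $\mathcal A[E]=N$. With $t=\langle N,Z\rangle/\|N\|$ we get

$$f(X+Z)-f(X)=-\langle N,Z\rangle+\tfrac12\langle\mathcal A[Z],Z\rangle\ge-\|N\|t-\tfrac{3\eta}2t^2+\tfrac{1+\eta}2\|Z\|^2.$$

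If $t\le0$, the first two terms on the right have a nonnegative sum for small $Z$. If $t>0$, then (2.1) gives $\|N\|t\le\frac12\|Z\|^2$, and so $t^2=O(\|Z\|^4)$. In both cases (2.3) follows.

Conversely, let $X$ be a spurious local minimum under (1.2), and put $E=X^*-X$. For small $Z$ with $X+Z\in\mathcal C$ we have $\langle\mathcal A[E],Z\rangle\le\frac{1+\delta}2\|Z\|^2$. Hence $X$ is a local best approximation of $T=X+\mathcal A[E]/(1+\delta)$. Moreover,

$$\|T-X^*\|\le\frac{2\delta}{1+\delta}\|E\|,\qquad\|T-X\|\ge\frac{1-\delta}{1+\delta}\|E\|.$$

This gives (2.2) with $Y=X^*$ for every $\eta>2\delta/(1-\delta)$. ∎

### 2.2 Flat points

Let $\mathcal C$ be a closed cone. We call $0\ne X\in\mathcal C$ a *flat point* if there is $0\ne Y\in\mathcal C$ with $\langle Y,X\rangle=0$ and

$$\langle Y,Z\rangle=o(\|Z-X\|^2)\quad\text{as } Z\to X\text{ in }\mathcal C. \tag{2.4}$$

**Lemma 2.3.** *Assume (2.4), and scale $X$ and $Y$ to norm one. For $0<\delta<1$ let $X^*=Y$ and*

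$$\mathcal A[Z]=Z+\delta\langle X,Z\rangle Y+\delta\langle Y,Z\rangle X.$$

*Then (1.2) holds and $\delta X$ is a strict spurious local minimum. In particular, a closed cone with a flat point is fragile.*

*Proof.* The eigenvalues of $\mathcal A$ belong to $\{1,1\pm\delta\}$, and

$$f(Z)=\tfrac12\|Z-\delta X\|^2-\tfrac12\delta^2+(\delta\langle X,Z\rangle-1)\langle Y,Z\rangle.$$

Since $\mathcal C$ is a cone, the last term is $o(\|Z-\delta X\|^2)$ as $Z\to\delta X$ in $\mathcal C$. ∎

**Proposition 2.4.** *Let $\mathcal C\neq\{0\}$ be invariant. Suppose that for three modes $i$, all $Z\in\mathcal C$ satisfy $\operatorname{rank}_{\{i\}}(Z)<\dim V_i$. Then $\mathcal C$ has a flat point. If these three ranks are at most $\frac12\dim V_i$ on $\mathcal C$, then every nonzero $Y\in\mathcal C$ occurs in (2.4) for some flat point $X$.*

*Proof.* Let the modes be $1,2,3$, and let $P_i(Z)$ be the orthogonal projection onto the mode-$i$ column space of $Z$. Choose $X\in\mathcal C$ maximizing the sum of the three ranks. By lower semicontinuity, each of them is constant on $\mathcal C$ near $X$. Thus $\|P_i(Z)-P_i(X)\|=O(\|Z-X\|)$ there.

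Choose $0\ne Y\in\mathcal C$ whose three column spaces are orthogonal to those of $X$. A rank-one tensor with this property exists. Under the stronger assumption any $Y$ can be used, after applying orthogonal maps to the modes of $X$. With $Q_i=\mathrm{Id}-P_i(X)$,

$$\langle Y,Z\rangle=\big\langle Y,\big(Q_1P_1(Z)\otimes Q_2P_2(Z)\otimes Q_3P_3(Z)\otimes\mathrm{Id}\big)Z\big\rangle=O(\|Z-X\|^3).\qquad∎$$

### 2.3 Removing a direct summand

Adding a large fixed tensor on complementary subspaces preserves fragility. Both classification proofs use this to lower the ranks.

**Lemma 2.5.** *Let $\mathcal C$ be invariant and $\emptyset\ne J\subseteq[d]$. For $i\in J$ let $V_i=U_i\oplus W_i$ be an orthogonal decomposition, and for $i\notin J$ put $U_i=W_i=V_i$. Let $X_0\in\mathcal C\cap U_{[d]}$. If*

$$\mathcal C'=\{G\in W_{[d]}\colon X_0+G\in\mathcal C\}$$

*is fragile, then so is $\mathcal C$.*

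*Proof.* Let $\mathsf P$ be the orthogonal projection onto $W_{[d]}$. Scaling one $U_i$ with $i\in J$ shows that $\tau X_0+\mathcal C'\subseteq\mathcal C$ for all $\tau>0$.

In the other direction, suppose that $\tau X_0+Z_\tau\in\mathcal C$ and $Z_\tau\to Z$ along a sequence $\tau\to\infty$. Scaling every $U_i$, $i\in J$, by $\tau^{-1/|J|}$ gives elements of $\mathcal C$ of the form

$$X_0+\mathsf P[Z_\tau]+O(\tau^{-1/|J|}).$$

Since $\mathcal C$ is closed, $\mathsf P[Z]\in\mathcal C'$.

Now take $T,X,Y\in W_{[d]}$ satisfying (2.2) for $\mathcal C'$. We may assume that, for some $\rho>0$, the point $X$ is the unique minimizer of $\|T-G\|$ over $G\in\mathcal C'$ with $\|G-X\|\le\rho$. Let $Z_\tau$ minimize $\|T-Z\|$ on the compact set

$$\{Z\in V_{[d]}\colon\|Z-X\|\le\rho,\ \tau X_0+Z\in\mathcal C\},$$

which contains $X$. Every limit point $Z$ of $Z_\tau$ as $\tau\to\infty$ satisfies $\mathsf P[Z]\in\mathcal C'$, $\|\mathsf P[Z]-X\|\le\rho$ and

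$$\|T-\mathsf P[Z]\|^2+\|Z-\mathsf P[Z]\|^2\le\|T-X\|^2.$$

This forces $Z=X$, so $Z_\tau\to X$. For large $\tau$ the ball constraint is inactive. Then $\tau X_0+Z_\tau$ is a local best approximation of $\tau X_0+T$ in $\mathcal C$. Together with $\tau X_0+Y\in\mathcal C$, these tensors satisfy (2.2). ∎

The case $X_0=0$ shows that a format which is fragile in some dimensions is fragile in all larger ones.

### 2.4 Unions of matrix formats

Two sets $I,J$ define the same bipartition of $[d]$ if $J\in\{I,I^c\}$.

**Lemma 2.6.** (i) *Let $I,J$ define different bipartitions, let $1\le k<\infty$, and let all $\dim V_i>\ell$. Then $\mathcal M^I_{\le k}(V)\cap\mathcal M^J_{\le\ell}(V)$ is nowhere dense in $\mathcal M^I_{\le k}(V)$.*

(ii) *Let $I_1,\dots,I_p$, $p\ge2$, define different bipartitions, and let $1\le k_1\le\dots\le k_p<\min_i\dim V_i$. Then $\bigcup_j\mathcal M^{I_j}_{\le k_j}(V)$ is fragile.*

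*Proof.* (i) There are two modes on the same side of $I$ and on different sides of $J$. Take a matrix of rank $\ell+1$ in these modes, and its tensor product with nonzero vectors in the remaining modes. The result has $\operatorname{rank}_I=1$ and $\operatorname{rank}_J=\ell+1$. Thus some minor defining $\mathcal M^J_{\le\ell}(V)$ does not vanish identically on $\mathcal M^I_{\le k}(V)$. The latter set is a polynomial image of a vector space, so the minor is nonzero on a dense open subset of it.

(ii) Near $D_{k_1}$, the metric projection $\pi$ onto $\mathcal M^{I_1}_{\le k_1}(V)$ is a smooth submersion. By (i), this neighborhood contains some $Y\in\mathcal M^{I_2}_{\le k_1}(V)$ with $\pi(Y)\ne Y$. Since $\pi$ is open, (i) also gives tensors $T$ arbitrarily close to $Y$ for which $X=\pi(T)$ lies in no other member of the union. Then $X$ is a local best approximation of $T$ in the union. As $T\to Y$ we have $\|T-X\|\to\|Y-\pi(Y)\|>0$, which gives (2.2). ∎

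### 2.5 An exchange property

In a format without flat points, suitable tensors have a summand of matrix rank one that can be exchanged for any other. We prove the following precise statement in Appendix A.

**Proposition 2.7.** *Let $\mathcal N\subsetneq\mathcal M$ be formats. Suppose that $\mathcal M$ is not the full format and that no $\mathcal M(V)$ has a flat point. Then there are spaces $U$, a tensor $X\in\mathcal M(U)\setminus\mathcal N(U)$, a set $\emptyset\neq I\subsetneq[d]$ and a tensor $X'\in U_{[d]}$ such that $\operatorname{rank}_I(X-X')\le1$ and*

$$X'+\mathcal M^I_{\le1}(V)\subseteq\mathcal M(V)\quad\text{whenever } V_i\supseteq U_i\text{ for all } i. \tag{2.5}$$

## 3 Classification of formats

### 3.1 Tree-based case

Fix $V$ and a finite tree, and assign each mode to a vertex. Let $n_v$ be the product of the dimensions of the modes at $v$, with $n_v=1$ if there are none. Each edge $e$ splits the modes into two groups and so defines a matrix rank $\operatorname{rank}_e$. For integers $r_e\ge1$ consider

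$$\mathcal C=\{X\in V_{[d]}\colon\operatorname{rank}_e(X)\le r_e\text{ for all edges } e\}. \tag{3.1}$$

Stars give the Tucker format, paths the TT format, and binary trees the hierarchical Tucker format.

Ranks are submultiplicative over disjoint groups of modes. Hence the constraint at $e$ follows from the others unless

$$r_e<n_v\prod_{e'\ni v,\ e'\ne e}r_{e'}\quad\text{for both endpoints } v\text{ of } e. \tag{3.2}$$

Contracting an edge that violates (3.2) therefore leaves $\mathcal C$ unchanged. After repeating this, all edges satisfy (3.2), and we call the tree *reduced*.

**Theorem 3.1.** *Let $\mathcal C$ be given by (3.1) with a reduced tree.*

(i) *If the tree has at most one edge, then $\delta_*(\mathcal C)\ge1/2$.*

(ii) *If it has at least two edges, then $\delta_*(\mathcal C)=0$. For every $\delta\in(0,1)$ there are $\mathcal A$ satisfying (1.2) and tensors $X\ne X^*$, both of rank exactly $r_e$ at every edge, such that $X$ is a local minimum of $f$ on $\mathcal C$ with quadratic growth.*

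In case (ii), the Riemannian Hessian on the fixed-rank manifold is thus positive definite at $X$.

*Proof.* Item (i) is (1.3). For (ii), merge the modes at each vertex into one mode. The set $\mathcal C$ is invariant with respect to the merged modes. At a leaf, (3.2) reads $r_e<n_v$. So if there are at least three leaves, $\mathcal C$ is fragile by Proposition 2.4 and Lemma 2.3.

*The case of a path.* Otherwise the tree is a path with vertices $0,\dots,m$, $m\ge2$, where edge $j$ joins $j-1$ and $j$. Then (3.2) says

$$r_1<n_0,\quad r_m<n_m,\quad r_{j+1}<n_jr_j,\quad r_j<n_jr_{j+1}\qquad(1\le j<m).$$

In particular all $n_j\ge2$. Among the integer vectors $\rho$ satisfying

$$0\le\rho_j\le r_j-1,\qquad\rho_{j+1}\le n_j\rho_j,\qquad\rho_j\le n_j\rho_{j+1}, \tag{3.3}$$

choose one with maximal sum, and put $s_j=r_j-\rho_j\ge1$. There is a tensor $X_0$ with edge ranks exactly $\rho$. Indeed, either $\rho=0$, or all $\rho_j$ are positive and a tensor train with generic cores of these sizes has these ranks [11].

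Some $s_j$ equals one, since otherwise we could add one to all entries of $\rho$. Reversing the path if necessary, assume $j<m$. We claim that

$$s_i<n_j\cdots n_{i-1}\quad\text{for some } i>j. \tag{3.4}$$

Suppose not. Then $s_i\ge2$ for all $i>j$. If $\rho_{j+1}<n_j\rho_j$, we could add one to $\rho_{j+1},\dots,\rho_m$ without violating (3.3). Hence $\rho_{j+1}=n_j\rho_j=n_j(r_j-1)$. But then $r_{j+1}=s_{j+1}+\rho_{j+1}\ge n_jr_j$, a contradiction.

Use Lemma 2.5 with $J=\{0,m\}$, where $U_0$ and $U_m$ are the column spaces of $X_0$ in these modes. For $G\in W_0\otimes\dots\otimes W_m$, each edge matricization of $X_0+G$ is block diagonal. Therefore

$$\mathcal C'=\{G\colon\operatorname{rank}_l(G)\le s_l\text{ for } l=1,\dots,m\},$$

and $s_1<\dim W_0$, $s_m<\dim W_m$.

Take the smallest $i$ in (3.4). The constraints at the edges $j<l<i$ follow from $s_j=1$. So $\mathcal C'$ remains invariant when the modes $j,\dots,i-1$ are merged. On $\mathcal C'$ the rank of the merged mode is at most $s_js_i=s_i$, which is less than its dimension. Proposition 2.4 applies to this mode and the modes $0$ and $m$. Thus $\mathcal C'$ is fragile, and so is $\mathcal C$.

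*Exact ranks.* For any reduced tree, we show that for almost every $T$ all local best approximations in $\mathcal C$ have ranks exactly $r_e$. Partition the remaining points of $\mathcal C$ into finitely many smooth semialgebraic manifolds $\Sigma$ on which all edge ranks are constant. Let $X\in\Sigma$ be a local best approximation of $T$. Then $T-X$ is normal to $\Sigma$.

Choose a maximal subtree $\mathcal T'$ consisting of edges with $\operatorname{rank}_e(X)<r_e$, and having at least one edge. For an edge $e$ leaving $\mathcal T'$, let $U_e$ be the column space of $X$ on the far side of $e$. It has dimension $r_e$. Put

$$K_v=V_v\otimes\bigotimes_{e\ni v,\ e\notin\mathcal T'}U_e,\qquad K=\bigotimes_{v\in\mathcal T'}K_v.$$

Then $X\in K$. By nestedness of the column spaces of $X$, all tensors in $K$ satisfy the constraints outside $\mathcal T'$. Adding a multiple of a product $\bigotimes_v z_v\in K$ to $X$ raises the ranks inside $\mathcal T'$ by at most one. These lines therefore lie in $\mathcal C$, and $T-X\perp K$.

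Let $e$ be an edge of $\mathcal T'$. By repeated use of (3.2), both factors of $K$ determined by $e$ have dimension greater than $r_e$. So $K$ contains a nonzero $a\otimes b$ with $a$ and $b$ orthogonal to the column and row spaces of $X$ at $e$. This tensor is normal to $\Sigma$ and orthogonal to $T-X$. Thus $T-X$ lies in a proper subspace of the normal space, and this subspace depends only on $X$. The semialgebraic set of such pairs $(X,T)$ has dimension less than $\dim V_{[d]}$, which proves the assertion.

Applying it to best approximations of tensors $T\to Y\in\mathcal C$ shows that the tensors of exact rank are dense in $\mathcal C$. By the remark after Definition 2.1, we can now perturb $T$ and $Y$ in (2.2) so that both $X$ and $Y$ have exact rank. Proposition 2.2 completes the proof. ∎

### 3.2 General case

We now state the main result.

**Theorem 3.2.** *Let $\mathcal M$ be a format that is not a matrix format. Then there is $n_0$ such that $\mathcal M(V)$ is fragile whenever all $\dim V_i\ge n_0$. For each such $V$ and each $\delta\in(0,1)$, there are $\mathcal A$ satisfying (1.2) and $X^*\in\mathcal M(V)$ for which $f$ has a strict spurious local minimum on $\mathcal M(V)$.*

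*Proof.* Call a format *robust* if none of its sets $\mathcal M(V)$ is fragile. By Proposition 2.2 and the remark after Lemma 2.5, it suffices to show that every robust format is a matrix format.

Every tensor is an image of some $D_k$ under linear maps in the modes. Hence, if $\mathcal M$ is not the full format, there is a largest $k=k(\mathcal M)$ with $D_k\in\mathcal M$. We use induction on $k$. Every nonzero tensor can be mapped to $D_1$, so $k=0$ gives the zero format. Let $\mathcal M$ be robust with $k\ge1$.

*Step 1: removing a summand.* For $0\ne X_0\in\mathcal M(U)$ define a format $\mathcal M/X_0$ by

$$(\mathcal M/X_0)(W)=\{G\in W_{[d]}\colon X_0\oplus G\in\mathcal M(U\oplus W)\}.$$

It is robust by Lemma 2.5. It does not contain $D_k$, because $X_0\oplus D_k$ can be mapped to $D_{k+1}$. By induction,

$$\mathcal M/X_0\text{ is a matrix format with rank bound at most } k-1. \tag{3.5}$$

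*Step 2: $\mathcal M$ is a union of matrix formats.* Let $\mathcal N$ be the union of all matrix formats contained in $\mathcal M$. There are finitely many, since their rank bounds are at most $k$. Suppose that $\mathcal N\ne\mathcal M$.

By Lemma 2.3, $\mathcal M$ has no flat points. Proposition 2.7 gives $X\notin\mathcal N$, together with $I$ and $X'$ satisfying (2.5). We have $X'\ne0$, since otherwise $X\in\mathcal M^I_{\le1}\subseteq\mathcal M$. Consider

$$R_n=\Big(\sum_{l=1}^ne_l^{\otimes I}\Big)\otimes\Big(\sum_{l=1}^ne_l^{\otimes I^c}\Big).$$

These tensors have $\operatorname{rank}_I=1$, and each tensor in $\mathcal M^I_{\le1}$ is an image of $R_n$ for all large $n$. By (2.5), $R_n\oplus X'\in\mathcal M$. So $R_n\in\mathcal M$ and $X'\in\mathcal M/R_n$.

By (3.5), one matrix format $\mathcal M^J_{\le s}$ equals $\mathcal M/R_n$ for infinitely many $n$. It contains $X'$, so $s\ge1$. Applying linear maps to the tensors $R_n\oplus G$ with $G\in\mathcal M^J_{\le s}$ gives

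$$\mathcal M^I_{\le1}+\mathcal M^J_{\le s}\subseteq\mathcal M. \tag{3.6}$$

Both summands contain $D_1$. Hence $\mathcal M/D_1$ contains both $\mathcal M^I_{\le1}$ and $\mathcal M^J_{\le1}$. By (3.5) and Lemma 2.6(i), $I$ and $J$ define the same bipartition. The left side of (3.6) is then $\mathcal M^I_{\le s+1}$, and it contains $X=(X-X')+X'$. This contradicts $X\notin\mathcal N$.

*Step 3: a single bipartition.* Thus $\mathcal M$ is a finite union of matrix formats with finite rank bounds. Keep only the largest bound for each bipartition. By Lemma 2.6(ii), only one of these bounds is positive. ∎

**Corollary 3.3.** *For a format $\mathcal M$ the following are equivalent.*

(a) *$\mathcal M$ is a matrix format.*

(b) *$\delta_*(\mathcal M(V))\ge1/2$ for all $V$.*

(c) *$\delta_*(\mathcal M(V))>0$ for all $V$.*

(d) *For all $V$, every local best approximation in $\mathcal M(V)$ is a global one.*

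(e) *For each $V$ there is $c_V<\infty$ such that $\|T-X\|\le c_V\operatorname{dist}(T,\mathcal M(V))$ for all $T$ and all local best approximations $X$ of $T$.*

*Proof.* Condition (a) implies (b) by (1.3). It implies (d) because local best approximations by matrices of bounded rank are truncated singular value decompositions; see [10] or [16, Propositions 2.4 and 2.9]. Clearly (b) implies (c), and (d) implies (e). Each of (c) and (e) excludes fragility, and so implies (a) by Theorem 3.2. ∎

### 3.3 Some concrete examples

The smallest example is the set of $2\times2\times2$ tensors of rank at most one. Here Lemma 2.3 applies with $X^*=e_1^{\otimes3}$ and gives the spurious local minimum $\delta e_2^{\otimes3}$.

For the CP and Tucker formats of order $d\ge3$, with rank bounds at most half the dimensions, the second part of Proposition 2.4 applies. Every nonzero target then has a spurious local minimum at distance greater than $\|X^*\|$, for operators arbitrarily close to the identity. In this range it does not help to overestimate the rank or to assume a well-conditioned target.

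For tensor trains with $d$ binary modes and all ranks bounded by $r$, the reduced tree keeps the edges $j$ with $r<\min(2^j,2^{d-j})$. By Theorem 3.1, the threshold is zero exactly when $d\ge2\lfloor\log_2r\rfloor+3$.

For $d\ge3$, a positive bound on the slice rank or partition rank does not bound the mode ranks, so Proposition 2.4 is not available. These formats contain $\mathcal M^I_{\le1}$ for several bipartitions, and a dimension count shows that they are not full. By Lemma 2.6(i) they are not matrix formats, and Theorem 3.2 applies.

## 4 Conclusion

Among the formats of Definition 1.1, the absence of spurious local minima under small RIP constants, in all dimensions, characterizes matrix rank. For tree-based formats the threshold vanishes as soon as the reduced tree has two edges, although the unperturbed distance function has no spurious critical points of full rank.

Our examples are worst-case operators, and we make no claim about random measurements. Where Lemma 2.5 is used, the target may be badly conditioned, and the error of the spurious minimum may be small relative to $\|X^*\|$. The proof of Theorem 3.2 gives no explicit $n_0$. Models with symmetry or sign constraints fall outside Definition 1.1 and are not classified here.

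## A Proof of the exchange property

We first show that a format is somewhere the graph of a multilinear map, uniformly in the dimensions. The induction follows [6, 4] and requires tuples of tensors that depend on parameters. From real algebraic geometry [5] we use two facts. Projections of semialgebraic sets are semialgebraic, and every nonempty semialgebraic set has a nonempty relatively open subset that is a smooth submanifold.

A *family* $\mathcal X$ consists of a nonempty semialgebraic base $B$, nonempty sets $S_1,\dots,S_m\subseteq[d]$, and, for every $W=(W_1,\dots,W_d)$, a relatively closed semialgebraic set

$$\mathcal X(W)\subseteq B\times W_{S_1}\times\dots\times W_{S_m}.$$

We require that $\mathcal X(0)=B$, and that these sets are preserved by all linear maps $W_i\to W_i'$, acting trivially on $B$. Points are written $(b,\xi_1,\dots,\xi_m)$, and $S_j$ is the *type* of the coordinate $\xi_j$.

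Let $O\subseteq\mathcal X(U)$ be nonempty, relatively open and semialgebraic. The *localization* of $\mathcal X$ at $O$ is

$$\mathcal X^O(W)=\{x\in\mathcal X(U\oplus W)\colon\text{the projection of } x\text{ to }\mathcal X(U)\text{ lies in } O\}.$$

Orthonormal bases of the $U_i$ split $(U\oplus W)_S$ into $U_S$ and copies of $W_R$ for $\emptyset\ne R\subseteq S$, with exactly one copy of $W_S$. With these components as coordinates, $\mathcal X^O$ is a family with base $O$. A localization of a localization is again a localization.

A *multilinear expression* of type $S$ is a finite sum of terms

$$c(b)\,\xi_{j_1}\otimes\dots\otimes\xi_{j_p},\qquad p\ge1,$$

where $S_{j_1},\dots,S_{j_p}$ partition $S$, and $c$ is continuous on $B$ and independent of $W$. A family is a *graph* if some of its coordinates, called *free*, have the following property. For every $W$, the set $\mathcal X(W)$ is obtained by choosing $b$ and the free coordinates arbitrarily, and computing the other coordinates by fixed multilinear expressions in the free ones.

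**Lemma A.1.** *Every family has a localization that is a graph.*

*Proof.* Let $m_s$ be the number of coordinates whose type has $s$ elements. We use induction on $(m_d,\dots,m_1)$ in the lexicographic order, which is a well-order. A family without coordinates is a graph. Otherwise let $S=S_1$ have maximal cardinality. We write $x+a$ for the result of adding $a$ to the first coordinate of $x$.

Suppose first that every $\mathcal X(W)$ is invariant under all these translations. Then $\mathcal X(W)=W_S\times\mathcal X'(W)$ for a family $\mathcal X'$ with one coordinate less. By induction, its localization at some $O\subseteq\mathcal X'(U)$ is a graph. So is the localization of $\mathcal X$ at $U_S\times O$, with all components of $\xi_1$ free.

In the remaining case, closedness gives $U$, $a\in U_S$ and a nonempty relatively open semialgebraic $O\subseteq\mathcal X(U)$ such that

$$x+a\notin\mathcal X(U)\quad\text{for all } x\in O. \tag{A.1}$$

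*Step 1: an equation involving $\xi_1$.* We claim that, for large $W$, no $y\in\mathcal X^O(W)$ satisfies $y+a'\in\mathcal X^O(W)$ for all small $a'\in W_S$.

Given $y$, we choose surjective maps $L_i\colon W_i\to U_i$ that annihilate all its coordinates in $\mathcal X^O(W)$. This is done for $i=1,\dots,d$ in turn. Consider the coordinates whose type $R$ has largest element $i$. After applying the maps already chosen, they lie in $U_{R\setminus\{i\}}\otimes W_i$. Their mode-$i$ fibers span a space whose dimension is bounded independently of $W$ and $y$. For large $W_i$, some surjective $L_i$ vanishes on this space.

The maps $(\mathrm{Id},tL_i)\colon U_i\oplus W_i\to U_i$ now send $y+a'$ to

$$x+t^{|S|}\Big(\bigotimes_{i\in S}L_i\Big)a',$$

where $x\in O$ is the base point of $y$. This equals $x+a$ for a suitable small $a'$ and large $t$. The claim follows from (A.1).

Fix such a $W$ and a nonempty relatively open subset $\Sigma\subseteq\mathcal X^O(W)$ that is a smooth submanifold. If all directions $a'\in W_S$ were tangent to $\Sigma$ everywhere, integrating these constant vector fields would contradict the claim. So at some $y\in\Sigma$, some rank-one direction $u=\bigotimes_{i\in S}u_i$ in the first coordinate is not tangent.

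Rename $U\oplus W$ as $U$. We obtain a smooth function $P$ on an open ball $\Omega$ around $y$ that vanishes on $\Omega\cap\mathcal X(U)$ and has $\partial_uP\ne0$ throughout $\Omega$. From now on let $O=\Omega\cap\mathcal X(U)$.

*Step 2: elimination of a coordinate.* Let $W$ be arbitrary, let $z\in\mathcal X^O(W)$ have base point $b$, and let $\ell_i$ be linear forms on $W_i$ for $i\in S$. Apply to $z$ the maps that are the identity on $U_i$ and send $w\in W_i$ to $t_i\ell_i(w)u_i$ if $i\in S$, and to zero otherwise. The image is

$$z(t)=b+\sum_{\emptyset\ne R\subseteq S}\Big(\prod_{i\in R}t_i\Big)\sum_{\zeta\text{ of type } R}\ell_R(\zeta)\,v_\zeta\ \in\mathcal X(U).$$

Here $\zeta$ runs through the coordinates of $z$, and $\ell_R=\bigotimes_{i\in R}\ell_i$. The vectors $v_\zeta$ do not depend on $W$, $z$ or the $\ell_i$. For the $W_S$-component $\zeta_1$ of $\xi_1$ we have $v_{\zeta_1}=u$.

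For small $t$ we have $P(z(t))=0$. Differentiating once with respect to each $t_i$ at $t=0$ gives

$$\sum D^pP(b)[v_{\zeta_{j_1}},\dots,v_{\zeta_{j_p}}]\;\ell_S(\zeta_{j_1}\otimes\dots\otimes\zeta_{j_p})=0,$$

where the sum is over all sets of coordinates whose types partition $S$. The forms $\ell_S$ span the dual of $W_S$, so the identity also holds without $\ell_S$. The coefficient of $\zeta_1$ is $\partial_uP(b)\ne0$. Hence, on $\mathcal X^O$, the coordinate $\zeta_1$ equals a multilinear expression $\varphi$ in the other coordinates.

*Step 3: induction.* Deleting $\zeta_1$ maps $\mathcal X^O(W)$ homeomorphically onto a semialgebraic set $\mathcal X''(W)$. This set is relatively closed because $\varphi$ is continuous. Thus $\mathcal X''$ is a family. It has one coordinate of size $|S|$ less than $\mathcal X$, and none of larger size.

By induction, some localization of $\mathcal X''$ is a graph. Take the corresponding localization of $\mathcal X^O$. Expanding $\varphi$ expresses the components of $\zeta_1$ multilinearly in the other coordinates, and hence in the free ones. So this localization is a graph as well. ∎

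*Proof of Proposition 2.7.* The format $\mathcal M$ is a family whose base is a point and which has one coordinate, of type $[d]$. Localize it at a nonempty set $\mathcal M(U^0)\setminus\mathcal N(U^0)$, and then apply Lemma A.1. We obtain $U$ and a relatively open $O\subseteq\mathcal M(U)$ such that $\mathcal M^O$ is a graph. Fix $X\in O$. Its projection to $U^0$ is not in $\mathcal N$, so $X\notin\mathcal N(U)$. In particular $X\ne0$.

The only coordinate of type $[d]$ of a tensor $Z\in\mathcal M^O(W)$ is its block $Z_W\in W_{[d]}$. This block belongs to $\mathcal M(W)$, so it is not free, since $\mathcal M$ is not the full format. It is therefore a multilinear expression in the free coordinates, with at least two factors in every term. Collect terms with the same factors.

Suppose that all terms with exactly two factors have coefficient zero at $b=X$. Take $W_i=\mathbb R$, and let $Y$ be a unit tensor in $W_{[d]}$. It has rank one, so it lies in $\mathcal M$. Every $Z\in\mathcal M(U\oplus W)$ near $X$ belongs to $\mathcal M^O(W)$, and its free coordinates are bounded by $\|Z-X\|$. Continuity of the coefficients gives $\langle Y,Z\rangle=o(\|Z-X\|^2)$. Then $X$ is a flat point, contrary to the assumption.

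So there are two free coordinates, of types $I$ and $I^c$, whose product has a coefficient $c\ne0$ at $X$. For arbitrary $W$, give them values $\alpha\in W_I$ and $\beta\in W_{I^c}$, set the other free coordinates to zero, and take $b=X$. The coordinates of type $I$ are then fixed multiples of $\alpha$, and those of type $I^c$ are fixed multiples of $\beta$. Moreover $Z_W=c\,\alpha\otimes\beta$, and all other coordinates vanish. Hence there are fixed $h\in U_I$ and $g\in U_{I^c}$ such that $\mathcal M(U\oplus W)$ contains

$$X+\alpha\otimes g+h\otimes\beta+c\,\alpha\otimes\beta=X'+c^{-1}(h+c\alpha)\otimes(g+c\beta),$$

where $X'=X-c^{-1}h\otimes g$.

Given $V_i\supseteq U_i$, let $W_i$ be a copy of $V_i$, and map $U_i\oplus W_i$ to $V_i$ by addition. These maps fix $X'$, while the images of $h+c\alpha$ and $g+c\beta$ range over all of $V_I$ and $V_{I^c}$. This proves (2.5). ∎
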